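# The Price of Plug-and-Play: Exact Worst-Case Consensus Gains under Passivity Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous input feedforward passive (IFP) systems can be joined in a plug-and-play manner so that the gain from noise to disagreement stays finite. This paper asks how large that gain must become as the network keeps growing. For undirected networks with static sector-bounded couplings, we characterise exactly the worst-case gain over all systems with given passivity indices. For linear couplings satisfying the usual compensation condition, this gain is approached by arbitrarily slightly detuned oscillators with feedthrough. We then measure growth by the load $\ell$, the largest product of a node's degree and its passivity shortage. If links are never retuned, a nondecreasing bound $f(\ell)>1$ on the worst-case gain can be maintained along every growth sequence if and only if $\int_0^\infty f^{-2}<\infty$. With $m\ge1$ retunings per link, the optimal order is $\sqrt{\ell\log^{(m+1)}\ell}$, where the logarithm is iterated $m+1$ times. With unlimited retuning within a fixed distance of the interface, it is $\sqrt\ell$. Explicit local rules attain all three bounds.

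## I. Introduction

Microgrids, vehicle fleets and sensor networks are built in stages, often with no final size in view. Plug-and-play design suits this situation because it admits a new unit through changes near the point of connection only [1]. For such a design to scale, its guarantees should remain useful after many admissions.

For consensus, a natural guarantee is an input–output (IO) bound of disagreement in terms of noise [2]. Su, Khong and Su obtained such bounds for IFP systems by letting the coupling links compensate for passivity shortages at the nodes [3]. In [4] they gave interface conditions under which the gain remains finite when a node or subnetwork is attached and the existing links are left unchanged. Other conditions for synchronising heterogeneous systems appear in [5]–[8]. Local restoration of a prescribed gain after a plug-and-play event is studied in [9], for interconnected finite-gain controllers.

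A node that lacks passivity tolerates only a limited total coupling gain. If its old links are left unchanged, its new links must become weaker and weaker. This raises the question studied here: *what does leaving the existing links alone cost in consensus gain?* Sufficient conditions cannot answer it, since a poor bound may only reflect a conservative analysis. The gain itself is needed.

Two lines of earlier work are relevant to our method. Losslessness of the S-procedure [10] underlies converse passivity theorems [11], [12]. For structured uncertainty it involves one multiplier per block, and time-varying perturbations are in general needed to attain the bound. Separately, dynamic fair division studies how often the shares of earlier users must be revised as new users arrive [13]. In particular, Im et al. [14] maintain a constant-factor approximation to weighted fairness with $O(n\log^* n)$ revisions for $n$ jobs. Our retuning schedule uses their idea of increasingly rare revisions.

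This paper first shows that, for static sector-bounded diffusive couplings on an undirected graph, a single multiplier gives the exact worst-case gain. For passive systems with linear couplings the gain is $\frac12(\sqrt\kappa+1/\sqrt\kappa)$, where $\kappa$ is the relative condition number of the weighted and unweighted Laplacians. Mismatched links therefore amplify noise however far apart they are. We then determine the optimal growth of the worst-case gain when each link may be retuned never, at most $m$ times, or only near an interface. These limits concern networks with no prior bound on the load. To our knowledge, neither the exact gain nor its optimal growth has been determined before.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$-th unit vector and $\mathrm i$ for the imaginary unit. The space $\mathbf L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$, with $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. A superscript $(m)$ on a function denotes its $m$-fold iterate. For $\kappa\ge1$, let
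$$\mathcal K(\kappa):=\tfrac12\left(\sqrt\kappa+1/\sqrt\kappa\right).$$
This is the square root of the constant in Kantorovich's inequality. It is increasing and satisfies $\sqrt\kappa/2\le\mathcal K(\kappa)\le\sqrt\kappa$.

**Definition 1.** A causal operator $H:\mathbf L_{2e}\to\mathbf L_{2e}$ is *IFP with index* $\nu\in\mathbb R$ if, for some $\delta\in\mathbb R$,
$$\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\delta\qquad\forall u\in\mathbf L_{2e},\ \forall T\ge0 .$$
The corresponding *shortage* is $\mu:=\max\{-\nu,0\}$.

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and $p$ links. Node $i$ has neighbour set $\mathcal N_i$ and degree $r_i$. Fix an orientation and let $D\in\mathbb R^{n\times p}$ be the incidence matrix, so that $\ker D^\top=\operatorname{span}\{\mathbf 1\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $\mathcal X:=\operatorname{im}D^\top$. On a tree, $\Pi=I$.

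The following lemma limits how long a fixed budget can be shared when each share is revised only a few times. It is proved in the Appendix.

**Lemma 1.** Let $m,B,N$ be positive integers. Suppose that the numbers $g_k(d)$, $1\le k\le d\le N$, satisfy
$$g_k(d)\ge\frac1d,\qquad\sum_{k=1}^dg_k(d)\le B,$$
and that each sequence $d\mapsto g_k(d)$ changes value at most $m$ times. Then $N<E^{(m+1)}\big(4(m+2)B\big)$, where $E(x):=4^x$.

## III. Problem Description

We use the network model of [4]. Node $i$ carries a single-input single-output system $H_i$ that is IFP with index $\nu_i$ and shortage $\mu_i$, and
$$y_i=H_iu_i,\qquad u_i=-\sum_{j\in\mathcal N_i}\phi_{ij}(y_i+w_i-y_j-w_j),\tag{1}$$
where $w_i$ is noise. The couplings are Borel functions with $\phi_{ij}(0)=0$, $\phi_{ji}(-x)=-\phi_{ij}(x)$ and
$$0<\underline\alpha_{ij}\le\phi_{ij}(x)/x\le\overline\alpha_{ij}<\infty\qquad(x\ne0).$$
In stacked form, $U=-D\Phi(D^\top(Y+W))$, where $\Phi$ applies each coupling to its own link. Put $\Psi:=\operatorname{diag}\{\nu_i\}$ and $\Lambda:=\operatorname{diag}\{1/\overline\alpha_e\}$, with $e$ ranging over the links.

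**Definition 2.** The *consensus gain* of (1) is the infimum of those $\rho>0$ for which there is $\sigma\ge0$ such that every solution in $\mathbf L_{2e}$ satisfies
$$\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma\qquad\forall T\ge0.\tag{2}$$
Given $(\mathcal G,\Psi,\Phi)$, a number $\rho$ is *guaranteed* if such a $\sigma$ exists for every choice of systems with indices $\nu_i$. The *worst-case gain* $\rho^\star$ is the infimum of the guaranteed numbers, with $\inf\emptyset=\infty$.

The proof of [4, Theorem 1] shows that
$$M:=D^\top\Psi D+\Lambda\succ0\quad\Longrightarrow\quad\rho^\star\le1+\frac1{\lambda_{\min}(M)\min_e\underline\alpha_e}.\tag{3}$$
Our first objective is to find $\rho^\star$ exactly.

Our second objective concerns growth. Define the *load* of a link $e=(i,j)$, and of the network, by
$$\ell_e:=\max\{\mu_ir_i,\ \mu_jr_j\},\qquad\ell:=\max_i\mu_ir_i .$$
A *growth sequence* is a chain $\mathcal G^1\subset\mathcal G^2\subset\cdots$ of finite graphs whose nodes have fixed indices. The graphs may be disconnected, so a step can attach a single node or join subnetworks through any set of links. A *design* assigns a coupling to every link at every step. A link is *retuned* when its coupling differs from that of the previous step.

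**Definition 3.** A *profile* is a nondecreasing function $f:[0,\infty)\to(1,\infty)$. A design *meets* $f$ if, at every step, every connected component with at least two nodes satisfies $\rho^\star\le f(\ell)$, where $\ell$ is the load of that component.

As in [4], each configuration is assessed as a fixed network. We seek the profiles that can be met along every growth sequence under a given restriction on retuning.

## IV. Main Results

Section IV-A determines the worst-case gain of a fixed network. Section IV-B applies it to plug-and-play without retuning, and Section IV-C quantifies what retuning can achieve.

### A. Worst-case consensus gain

For $y,w\in\mathbb R^n$, let $u=u(y+w):=-D\Phi(D^\top(y+w))$, and define
$$S(y,w):=u^\top y-u^\top\Psi u,\qquad Q_\rho(y,w):=|D^\top y|^2-\rho^2|D^\top w|^2 .$$
Thus $S$ is the unweighted sum of the passivity supply rates of the nodes.

**Theorem 1.** Consider the network (1) with arbitrary indices. A number $\rho>0$ is guaranteed if and only if there is $\tau>0$ such that
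$$Q_\rho(y,w)+\tau S(y,w)\le0\qquad\forall y,w\in\mathbb R^n.\tag{4}$$
No $\rho<1$ is guaranteed. For $\rho>1$, such a $\tau$ exists if and only if there is $b>0$ such that, for all $x\in\mathcal X$ and $v=\Phi(x)$,
$$b|x|^2+\frac1b|\Pi v|^2\le2\rho\,x^\top v+2\Big(\rho-\frac1\rho\Big)v^\top D^\top\Psi Dv.\tag{5}$$

*Proof.* First, suppose that (4) holds. Along any solution, Definition 1 gives $\int_0^TS\,dt\ge\sum_i\delta_i$. Integrating (4) yields (2) with $\sigma^2=\tau\sum_i|\delta_i|$.

Next, suppose that (4) fails for every $\tau>0$. We construct systems that violate (2) in three steps.

*Step 1: a trajectory with positive total supply.* The function $Q_\rho$ takes a positive value at $w=0$. The function $S$ also takes a positive value. Indeed, if $D^\top z\ne0$, the sector bounds give $z^\top u(z)<0$, so $u(z)\neq0$, and we may take $y=t\,u(z)$ and $w=z-y$ with $t$ large.

Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the range of $(S,Q_\rho)$. If $\mathcal C$ missed the open positive quadrant, separation would give $\tau_1,\tau_2\ge0$, not both zero, with $\tau_1S+\tau_2Q_\rho\le0$ everywhere. By the preceding paragraph both would be positive, and (4) would hold. Hence a finite convex combination of values of $(S,Q_\rho)$ has both entries positive. Using its weights as durations, we obtain a piecewise constant pair $(Y,W)$ on $[0,1]$ with $\int S>0$ and $\int Q_\rho>0$.

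*Step 2: redistribution of the supply.* The vectors $u(z)$ span $\mathbf 1^\perp$. They lie in this space, and any $z$ orthogonal to all of them has $z^\top u(z)=0$, hence $D^\top z=0$. Choose $z^1,\dots,z^{n-1}$ so that the $u(z^k)$ form a basis of $\mathbf 1^\perp$.

Append $n-1$ time intervals of length $\eta$, with $(Y,W)=(z^k+c_k\mathbf 1,0)$ on the $k$-th. The constants $c_k$ do not affect $U=u(Y+W)$, $S$ or $Q_\rho$. Fix $\eta>0$ so small that both integrals remain positive.

Let $I_i:=\int(u_iy_i-\nu_iu_i^2)\,dt$ over the extended interval, so that $\sum_iI_i=\int S>0$. The constants $c_k$ shift the vector $(I_i)$ by $\eta\sum_kc_ku(z^k)$, which can be any element of $\mathbf 1^\perp$. Choose them so that all the $I_i$ are equal, and therefore positive.

*Step 3: realisation.* Extend the trajectory periodically and call it $(U^*,Y^*,W^*)$. Since every $I_i$ is positive, there is $C>0$ with
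$$\int_0^T\big(u_i^*y_i^*-\nu_i(u_i^*)^2\big)dt>-C\qquad\forall i,\ \forall T\ge0 .\tag{6}$$
For a scalar input $u\in\mathbf L_{2e}$, let $t_i(u)\in(0,\infty]$ be the first time $T$ at which $\int_0^T(uy_i^*-\nu_iu^2)\,dt=-C$. Define
$$(H_iu)(t):=\begin{cases}y_i^*(t),&t<t_i(u),\\ \max\{\nu_i,0\}\,u(t),&t\ge t_i(u).\end{cases}$$
This operator is causal. It is IFP with index $\nu_i$ and $\delta_i=-C$, because its supply rate is nonnegative after $t_i(u)$. By (6), $H_iu_i^*=y_i^*$, so the periodic trajectory solves (1). Over $N$ periods, $\|D^\top Y^*\|_T-\rho\|D^\top W^*\|_T$ equals $\sqrt N$ times a positive constant. Hence (2) fails for every $\sigma$.

Finally, we reduce (4) to (5). Taking $y=-w$ gives $S=0$, so (4) forces $\rho\ge1$. Let $\rho>1$, and put $x=D^\top(y+w)$, $\omega=D^\top w$, $v=\Phi(x)$, $P=D^\top\Psi D$ and $\tau=2t$. The vectors $x$ and $\omega$ range independently over $\mathcal X$, and the left side of (4) is
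$$|x|^2+2\omega^\top(t\Pi v-x)-(\rho^2-1)|\omega|^2-2t\,(x^\top v+v^\top Pv).$$
Maximising over $\omega$ and multiplying by $\rho^2-1$ turns (4) into
$$\rho^2|x|^2+t^2|\Pi v|^2\le2t\rho^2x^\top v+2t(\rho^2-1)v^\top Pv .$$
Division by $t\rho$ gives (5) with $b=\rho/t$. ∎

**Remark 1.** Step 2 explains why one multiplier suffices. The links cannot see a common output, so the nodes can use a large common output to exchange stored energy with almost no loss. Consequently, the number $b$ in (5) acts as a single reference gain for the whole network. When $\Psi\preceq0$, the network built in Step 3 is well posed even for discontinuous couplings, since each output follows a prescribed signal until it switches off once.

To obtain explicit bounds, define
$$a(x):=\frac{x^\top\Phi(x)}{|x|^2}\quad(x\in\mathcal X\setminus\{0\}),\qquad\kappa:=\frac{\sup a}{\inf a},\qquad\bar\kappa:=\frac{\max_e\overline\alpha_e}{\min_e\underline\alpha_e}.$$

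**Corollary 1.**

1. If $2\mu_i\sum_{j\in\mathcal N_i}\overline\alpha_{ij}\le\theta<1$ for all $i$, then $\rho^\star\le\mathcal K(\bar\kappa)/(1-\theta)$. If also $\bar\kappa=1$ and $\theta\le1/2$, then $\rho^\star=1$.
2. If $\Psi\preceq0$, then $\rho^\star\ge\mathcal K(\kappa)$.
3. If $\Psi=0$ and the couplings are linear, then $\rho^\star=\mathcal K(\kappa)$. On a tree, $\kappa$ is then the ratio of the largest link gain to the smallest.

*Proof.* For $\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty)$ and $b=\sqrt{\alpha_-\alpha_+}$,
$$b+\alpha^2/b\le2\mathcal K(\alpha_+/\alpha_-)\,\alpha.\tag{7}$$

1) Applying (7) on each link and using $|\Pi v|\le|v|$ bounds the left side of (5) by $2\mathcal K(\bar\kappa)x^\top v$. As in the weak-coupling argument of [5], the Cauchy–Schwarz inequality gives
$$(Dv)_i^2\le\Big(\sum_{e\ni i}\overline\alpha_e\Big)\sum_{e\ni i}\frac{v_e^2}{\overline\alpha_e}\le\Big(\sum_{e\ni i}\overline\alpha_e\Big)\sum_{e\ni i}x_ev_e .$$
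Each link has two ends, so $v^\top D^\top\Psi Dv\ge-\theta x^\top v$. Thus (5) holds whenever $\rho>1$ and $(1-\theta)\rho+\theta/\rho\ge\mathcal K(\bar\kappa)$. Both claims follow.

2) Let $\rho>1$ be guaranteed. Since $|\Pi v|\ge a(x)|x|$, inequality (5) gives $b/a(x)+a(x)/b\le2\rho$. Hence $a(x)/b\in[1/\chi,\chi]$, where $\chi\geq1$ solves $\chi+1/\chi=2\rho$. Therefore $\mathcal K(\kappa)\le\mathcal K(\chi^2)=\rho$.

3) The map $x\mapsto\Pi\Phi(x)$ is linear and symmetric on $\mathcal X$, with extreme eigenvalues $\inf a$ and $\sup a$. Applying (7) in its eigenbasis gives (5) for every $\rho>\mathcal K(\kappa)$. Part 2 gives the reverse bound. On a tree, $\mathcal X=\mathbb R^p$. ∎

The systems built in Theorem 1 are nonlinear and time varying. For linear couplings, the same gain is approached by very simple time-invariant ones.

**Theorem 2.** Suppose that $\Phi(x)=\Lambda^{-1}x$ and $M\succ0$. There is $\beta\in\mathbb R^n$ such that the consensus gain of the network of systems
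$$H_i(s)=\nu_i+\frac{s}{s^2+1+\epsilon\beta_i},\qquad i=1,\dots,n,\tag{8}$$
tends to $\rho^\star$ as $\epsilon\downarrow0$, whatever their initial states.

*Proof.* First, we identify an extremal pair. With $v=\Lambda^{-1}D^\top(y+w)$, we have $S=v^\top D^\top w-v^\top Mv$. Hence the feasible set of
$$\rho_0:=\max\{|D^\top y|:\ y,w\in\mathbf 1^\perp,\ |D^\top w|=1,\ S(y,w)\ge0\}$$
is compact. The choice $y=-w$ shows that $\rho_0\ge1$. A maximiser $(y^0,w^0)$ has $S=0$, since otherwise $y^0$ could be scaled up.

The S-lemma [15] states that if $S$ and $Q$ are real quadratic forms, $S$ takes a positive value, and $S\ge0$ implies $Q\le0$, then $Q+\tau S\le0$ for some $\tau\ge0$. By homogeneity it applies to $Q=Q_{\rho_0}$. Here the case $D^\top w=0$ is covered because $S\ge0$ then forces $v=0$. Moreover $\tau>0$, because $Q_{\rho_0}$ takes a positive value. Theorem 1 gives $\rho^\star\le\rho_0$.

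Next, put $\beta:=u(y^0+w^0)$ and $z^0:=y^0-\Psi\beta$. Then $\mathbf 1^\top\beta=0$, and $S(y^0,w^0)=0$ reads $\beta^\top z^0=0$. Realise (8) as
$$\dot\xi_i=z_i,\qquad\dot z_i=-(1+\epsilon\beta_i)\xi_i+u_i,\qquad y_i=z_i+\nu_iu_i .$$
For small $\epsilon$, the storage function $\frac12\big(z_i^2+(1+\epsilon\beta_i)\xi_i^2\big)$ shows that this system is IFP with index $\nu_i$. The coupling equation is equivalent to $Mv=D^\top(z+w)$ and $u=-Dv$, that is,
$$u=-L(z+w),\qquad L:=DM^{-1}D^\top .$$
The network is therefore well posed, and $\beta=-L(z^0+w^0)$. The matrix $L$ is positive definite on $\mathbf 1^\perp$.

We seek a sinusoidal solution of frequency $1$ with noise amplitude $w^0$. For complex amplitudes, the oscillator equations read $u=-\mathrm i\epsilon\Delta z$, where $\Delta:=\operatorname{diag}\{\beta_i\}$. If $\beta=0$, then $z=z^0$ is a solution with $y=y^0$.

If $\beta\ne0$, write $z=\zeta+(\mathrm i\gamma/\epsilon)\mathbf 1$ with $\zeta\perp\mathbf 1$, so that $u=\gamma\beta-\mathrm i\epsilon\Delta\zeta$. Let $J$ be the orthogonal projection onto $\mathbf 1^\perp$. It suffices to solve
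$$L\zeta+\gamma\beta-\mathrm i\epsilon J\Delta\zeta=-Lw^0,\qquad\beta^\top\zeta=0,\tag{9}$$
because the second equation implies $J\Delta\zeta=\Delta\zeta$.

System (9) is a square linear system for $(\zeta,\gamma)$. At $\epsilon=0$ it is nonsingular: a homogeneous solution has $\bar\zeta^\top L\zeta=0$, so $\zeta=0$ and $\gamma=0$. Its solution at $\epsilon=0$ is $(Jz^0,1)$. By continuity, (9) is solvable for small $\epsilon$, and
$$D^\top y=D^\top(\zeta+\Psi u)\to D^\top y^0\qquad(\epsilon\downarrow0).$$

Taking real parts gives periodic solutions, so the consensus gain is at least $|D^\top y|$, which tends to $\rho_0$. The gain does not depend on the initial states. Indeed, two solutions with the same noise differ by a noise-free solution, whose disagreement is square integrable by (2). Since the gain is at most $\rho^\star\le\rho_0$, it tends to $\rho^\star=\rho_0$. ∎

### B. Plug-and-play without retuning

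We begin by showing that a loaded node interacts with every other node of the network. Let $a_i:=r_i^{-1}\sum_{j\in\mathcal N_i}\phi_{ij}(1)$. For linear couplings, this is the mean gain of the links at node $i$.

**Corollary 2.** If $\Psi\preceq0$ and $\rho^\star<\infty$, then every node $i$ satisfies
$$\mu_ir_ia_i<1\qquad\text{and}\qquad\rho^\star\ge\sqrt{\ell\,a_i}.\tag{10}$$

*Proof.* Let $\rho$ and $\tau$ satisfy (4), and put $c_i=\mu_ir_ia_i$. The choice $(y,w)=(\mathbf e_i,0)$ gives $r_i\le\tau r_ia_i(1-c_i)$. Hence $c_i<1$ and $\mu_ir_i\le\tau c_i(1-c_i)\le\tau/4$. As $i$ is arbitrary, $\tau\ge4\ell$.

The choice $(y,w)=(-\mathbf e_i,2\mathbf e_i)$ gives $r_i(1-4\rho^2)+\tau r_ia_i\le0$. Thus $\rho^2\ge\tau a_i/4\ge\ell a_i$. ∎

All our designs come from the following lemma.

**Lemma 2.** Let $f$ be a profile and $B>0$. Suppose that at every step the links carry numbers $g_e$ with
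$$\frac{f(0)^2}{f(\ell_e)^2}\le g_e\le1,\qquad\mu_i\sum_{e\ni i}g_e\le B\quad\forall i .$$
Then the linear couplings with gains $(1-1/f(0))\,g_e/(2B)$ meet $f$.

*Proof.* In a component of load $\ell$, we have $\bar\kappa\le f(\ell)^2/f(0)^2$. Corollary 1 with $\theta=1-1/f(0)$ gives $\rho^\star\le f(0)\sqrt{\bar\kappa}\le f(\ell)$. ∎

Let $\ell_e^0$ denote the load of link $e$ in the first graph that contains it.

**Theorem 3.** Let $f$ be a profile. Every growth sequence has a design that meets $f$ without retuning if and only if
$$I_f:=\int_0^\infty\frac{d\ell}{f(\ell)^2}<\infty.\tag{11}$$
In that case, it suffices to give each new link the permanent coupling
$$\phi_e(x)=\frac{1-1/f(0)}{2I_f\,f(\ell_e^0)^2}\,x.\tag{12}$$

*Proof.* First, suppose that (11) holds, and let $g_e=f(0)^2/f(\ell_e^0)^2$. Loads never decrease, so the first condition of Lemma 2 holds. Order the links at node $i$ by arrival, breaking ties arbitrarily. The $k$-th has $\ell_e^0\ge k\mu_i$, so
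$$\mu_i\sum_{e\ni i}g_e\le f(0)^2\sum_{k=1}^{r_i}\frac{\mu_i}{f(k\mu_i)^2}\le f(0)^2I_f .$$
Lemma 2 with $B=f(0)^2I_f$ gives (12).

Next, consider the star that has hub $0$ and leaves $1,\dots,d$ at step $d$, with all indices equal to $-1$. Its load is $d$. Take any design that meets $f$, with or without retuning, and let $\alpha_k(d)$ be the value of $\phi_{0k}(1)$ at step $d$.

Each $\alpha_k(d)$ equals $a(-D^\top\mathbf e_k)$, and Corollary 1 gives $\kappa\le4(\rho^\star)^2\le4f(d)^2$. Together with (10) at the hub, this yields
$$\alpha_k(d)\ge\frac{\alpha_1(d)}{4f(d)^2},\qquad\sum_{k=1}^d\alpha_k(d)<1.\tag{13}$$
Without retuning, $\alpha_k(d)=\alpha_k$ does not depend on $d$. Taking $d=k$ in the first inequality and summing over $k$ gives $\sum_{k\ge1}f(k)^{-2}\le4/\alpha_1$. Since $f$ is nondecreasing, (11) follows. ∎

**Remark 2.** A profile of order $\sqrt\ell\,\log\ell$ can be met, but one of order $\sqrt{\ell\log\ell}$ cannot. Rule (12) uses only the degrees and indices of the two end nodes, and it does not need the non-adjacency assumption of [4] on boundary nodes. The impossibility holds even for nonlinear couplings chosen with full knowledge of the infinite growth sequence.

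**Remark 3.** If nodes may also be unplugged, no profile can be met without retuning. In the star above, $\alpha_d\to0$. Removing all leaves except $1$ and $d$ leaves a network of load $2$ with $\rho^\star\ge\frac12\sqrt{\alpha_1/\alpha_d}$, which is unbounded in $d$.

### C. Plug-and-play with retuning

We now allow existing links to be adjusted. Call a design *$R$-local* if a link is retuned only at steps in which a new link is attached within distance $R$ of one of its ends. A $0$-local design retunes only links at the boundary nodes.

**Theorem 4.** Let $f$ be a profile.

1. Fix an integer $m\ge1$. Every growth sequence has a design that meets $f$ with at most $m$ retunings per link if
$$\liminf_{\ell\to\infty}\frac{f(\ell)^2}{\ell\,\log^{(m+1)}\ell}>0,\tag{14}$$
and only if the corresponding upper limit is positive. When $f(\ell)^2/\ell$ is eventually nondecreasing, (14) itself is necessary.
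2. Fix an integer $R\ge0$. Every growth sequence has an $R$-local design that meets $f$, with any number of retunings, if and only if $\liminf_{\ell\to\infty}f(\ell)^2/\ell>0$.

Under either sufficient condition, the design can be linear and $0$-local, with each gain determined by $\ell_e^0$ and $\ell_e$.

*Proof.* *Sufficiency in 1).* For a positive integer $k$, let $\lambda(k):=\lceil\log_2(k+1)\rceil$. This function is nondecreasing, with $1\le\lambda(k)\le k<2^{\lambda(k)}$. Define
$$A_m(k):=2\lambda(k),\qquad A_j(k):=\lambda(A_{j+1}(k))\ \ (1\le j<m),\qquad A_0(k):=0 .$$
These numbers are nondecreasing in both $j$ and $k$, and $A_1(k)=O(\log^{(m)}k)$.

The *level* of a number $x\ge0$ is the least integer $h\ge1$ with $x\le2^h$. For a link $e$, let $k$ be the level of $\ell_e^0$, called its initial level, and let $h_e\ge k$ be the level of $\ell_e$. Its *stage* is the largest $j\in\{0,\dots,m\}$ with $k+A_j(k)\le h_e$. At stage $j$, set
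$$\gamma_e:=\frac{2^{-k-A_j(k)}}{A_1(k)} .$$
The stage never decreases. Hence $\gamma_e$ changes at most $m$ times, and only when an end of $e$ gains a link.

We have $\gamma_e\ge2^{-h_e}/A_1(h_e)$ and $2^{h_e}\le2\max\{\ell_e,1\}$. By (14), there is therefore a constant $C$, depending only on $f$ and $m$, with $C\gamma_e\ge f(0)^2/f(\ell_e)^2$. We claim that
$$\mu_i\sum_{e\ni i}\gamma_e\le m+2\qquad\forall i.\tag{15}$$
Given (15), Lemma 2 applies with $g_e=\min\{1,C\gamma_e\}$ and $B=C(m+2)$.

To prove (15), let $\mu_i>0$ and let $h$ be the level of $\mu_ir_i$. Links at $i$ whose initial level exceeds $h$ have $\gamma_e\le2^{-h}$. Together they contribute at most $\mu_ir_i2^{-h}\le1$.

Now let $k\le h$. At most $2^k/\mu_i$ links at $i$ have initial level $k$, because $\mu_ir_i\le2^k$ held when the last of them arrived. Each has $h_e\ge h$. Its stage is therefore at least $j(k)$, the largest $j$ with $k+A_j(k)\le h$. These links contribute at most
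$$t_k:=2^{-A_{j(k)}(k)}/A_1(k).$$

The terms with $j(k)=m$ sum to at most $\sum_{k\ge1}(k+1)^{-2}<1$. For fixed $j<m$, a term with $j(k)=j$ satisfies
$$t_k\le1/A_{j+1}(k),\qquad h-k+1\le A_{j+1}(k).$$
If $k_0$ is the smallest such $k$, there are at most $A_{j+1}(k_0)$ such terms, each at most $1/A_{j+1}(k_0)$. They sum to at most $1$. Adding all contributions proves (15).

*Necessity in 1).* Use the star from the proof of Theorem 3. The first link takes finitely many values, so $\alpha_*:=\min_d\alpha_1(d)>0$. Fix $N$, and put
$$F(N):=\max_{1\le d\le N}\frac{f(d)^2}{d},\qquad g_k(d):=\frac{4F(N)}{\alpha_*}\,\alpha_k(d),$$
where $d$ is an integer. By (13), Lemma 1 applies with $B=\lceil4F(N)/\alpha_*\rceil$. Taking logarithms $m+1$ times gives $F(N)\ge c\log^{(m+1)}N$ for some $c>0$ and all large $N$.

Hence $f(d)^2/d$ is not $o(\log^{(m+1)}d)$. If $f(\ell)^2/\ell$ is eventually nondecreasing, then $F(N)=f(N)^2/N$ for large $N$, because $F(N)\to\infty$. This gives (14).

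*Sufficiency in 2).* Use $g_e=f(0)^2/f(\ell_e)^2$ with the current load, a variant of the local-degree weights of [16]. Then
$$\mu_i\sum_{e\ni i}g_e\le f(0)^2\sup_{x\ge0}\frac{x}{f(x)^2}<\infty,$$
and Lemma 2 applies.

*Necessity in 2).* Start from a path with $R+2$ links, and attach leaves one at a time to one end, with all indices equal to $-1$. The link at the opposite end node $i$ is never retuned, so $a_i$ is constant. By (10), $f(d)^2\ge a_id$ for every integer $d\ge2$. Monotonicity of $f$ completes the proof. ∎

**Remark 4.** There are two simple ways to avoid these lower bounds.

The first is to give all links one common gain $a$ with $4a\ell\le1$, which yields $\rho^\star=1$ by Corollary 1. This requires a prior bound on the load or repeated network-wide retuning.

The second is to give up the symmetry of (1). Use unit link gains, and let node $i$ multiply its total input by $\eta_i=1/(1+4\mu_ir_i)$. The operator $u\mapsto H_i(\eta_iu)$ has index $\eta_i\nu_i$, so Corollary 1 again gives $\rho^\star=1$. Only boundary nodes are adjusted, although each may be adjusted indefinitely often. Local compensation at the nodes can therefore keep the gain bounded, whereas local compensation through symmetric static links cannot.

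## V. Numerical Example

First, consider two passive systems joined by a linear link of gain $1$. By Corollary 1, $\rho^\star=1$. Attach a third passive system to the second through a link of gain $0.01$. The worst-case gain becomes $\mathcal K(100)=5.05$, whereas (3) gives the bound $101$.

Take the oscillators (8) with $\nu_i=0$ and $\beta=(1,-0.9,-0.1)^\top$, and let $D^\top y=(y_1-y_2,\ y_2-y_3)^\top$. At $s=\mathrm i$,
$$D^\top\operatorname{diag}\{H_i(\mathrm i)\}D=\frac1{9\mathrm i\epsilon}\begin{bmatrix}1&-10\\-10&100\end{bmatrix}.$$
The closed-loop response from $D^\top W$ to $D^\top Y$ is therefore
$$-\frac1{2+9\mathrm i\epsilon}\begin{bmatrix}1\\-10\end{bmatrix}\begin{bmatrix}1&-0.1\end{bmatrix},$$
with norm $10.1/\sqrt{4+81\epsilon^2}$. This is about $4.605$ for $\epsilon=0.1$ and $5.045$ for $\epsilon=0.01$. In the second case, every natural frequency is within $0.5\%$ of $1$.

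For exactly identical oscillators, the network decouples in the eigenbasis of the weighted Laplacian. Each disagreement mode has transfer function $-\lambda s/(s^2+\lambda s+1)$, with peak gain $1$. The nonzero eigenvalues of $DD^\top$ are $1$ and $3$, so the consensus gain is at most $\sqrt3$. An arbitrarily small detuning thus raises the gain from at most $\sqrt3$ to nearly $5.05$.

Next, consider the seven-node example of [4], in which $\nu_4=-0.65$ and $a_6=0.575\sin1$. Suppose that node $4$ grows to degree $d$ through the addition of systems with nonpositive indices, while the links at node $6$ stay unchanged. By (10), $\rho^\star\ge0.56\sqrt d$, however all the other links are chosen.

For comparison, consider a network built from the start with the permanent gains $0.05\,(1+\ell_e^0)^{-1.2}$. These are the gains (12) for $f(\ell)=2(1+\ell)^{0.6}$, so $\rho^\star\le2(1+\ell)^{0.6}$ along every growth sequence.

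## VI. Conclusion

This paper characterised the worst-case consensus gain of IFP systems with symmetric static sector-bounded couplings. Finiteness of the gain can be certified locally, but its value depends on how well the links match across the whole network. When the load grows without a prior bound, restrictions on retuning therefore force the gain to grow. The achievable growth is given by an integral test without retuning, by an iterated logarithm with finitely many retunings per link, and by a square-root law with unlimited local retuning.

Dynamic couplings, general directed graphs, and gains measured across the instants of connection remain to be studied.

## Appendix

*Proof of Lemma 1.* Put $q:=4(m+2)B$ and define
$$t_0:=0,\qquad t_{j+1}:=t_j+q\,2^{t_j},\qquad X:=t_{m+1}.$$
We have $t_1=q$, and $t_{j+1}\le2t_j2^{t_j}\le4^{t_j}$ for $j\ge1$. Thus $X\le E^{(m)}(q)$, and it suffices to prove $N<4^X$. Suppose instead that $N\ge2^{2X}$.

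For each integer $k\in\{2,\dots,2^X\}$, let $x(k)\in\{1,\dots,X\}$ satisfy $2^{x(k)-1}<k\le2^{x(k)}$. Give $k$ the weight $2^{-x(k)}$. The total weight is $X/2$.

For $j\in\{0,\dots,m\}$, let $\mathcal B_j$ be the set of those $k$ for which $g_k(d)$ is constant on the interval
$$2^{x(k)+t_j}\le d\le2^{x(k)+t_{j+1}}.\tag{16}$$
These intervals lie in $[k,N]$. If $k\in\mathcal B_j$, the constant value is at least $2^{-x(k)-t_j}$. The interval (16) contains at least $t_{j+1}-t_j=q\,2^{t_j}$ of the points $d=2^h$, $1\le h\le2X$. Summing the budget constraint over all these points gives
$$q\sum_{k\in\mathcal B_j}2^{-x(k)}\le\sum_{h=1}^{2X}\sum_{k=1}^{2^h}g_k(2^h)\le2XB .$$

Each $\mathcal B_j$ therefore has weight at most $X/(2(m+2))$. The $m+1$ sets together have weight less than $X/2$, so some $k$ belongs to none of them. For this $k$, the sequence $g_k$ changes value within each of the $m+1$ intervals (16). These intervals overlap only at their endpoints, so $g_k$ changes at least $m+1$ times, a contradiction. ∎
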